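# Identifying the Nodes of a Poisson Autoregression on a Large Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field limit of a Poisson autoregression on a Stochastic Block Model, the nodes of a community are statistically identical. We ask how long this anonymity lasts: given the graph and $N$ unlabelled count series of length $T$, when can the series be assigned to their nodes? For nonlinear dynamics with summable kernels of either sign, we show that this happens at $T\asymp N\log N$, and we determine the constants. Each community passes from almost complete anonymity to almost complete identification at its own threshold, given by a max–min formula. A further explicit threshold governs identification without any error. For the linear model with one community, edge probability $p$ and kernel $\phi$, both thresholds equal $2N\log N/\big(p(1-p)\sum_k\phi_k^2\big)$. Under additional regularity and non-degeneracy conditions, a polynomial-time procedure identifies almost all nodes from $N^{5/3+\varepsilon}$ observations. By comparison, testing a single edge requires at least order $N^2$ observations.

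## 1 Introduction

A network and the activity on it are often measured separately. A wiring diagram of neurons may come from one experiment and spike counts from another. The follower graph of a social platform may be public while its activity logs are released under pseudonyms. In the first case one wants to match the series to the nodes, and in the second one wants a guarantee that this is impossible.

Mean-field theory suggests that matching is hard. On a large dense graph, Hawkes processes are close to independent Poisson processes (Delattre, Fournier and Hoffmann, 2016; Agathe-Nerine, 2022). Khabou, Marks, Corneck and Cohen (2026) prove such an approximation for Poisson autoregressions on a Stochastic Block Model (SBM). Their error at time $t$ is small uniformly in $t$, and their limit depends on a node only through its community. Long observations do reveal more than the limit, such as the edge density (Delattre and Fournier, 2016; Chevallier, Löcherbach and Ost, 2024) or the excitatory and inhibitory populations (Chevallier and Ost, 2024). To our knowledge, the identity of the individual nodes has not been considered.

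Hidden permutations are well understood in static models. For two correlated Gaussian weighted graphs, Ganassali (2020) found the exact recovery threshold, and Wu, Xu and Yu (2022) proved that no positive fraction of the nodes can be matched below it. Rácz and Sridhar (2021) treat exact matching of correlated SBMs. For sparse correlated graphs, partial recovery is governed by densest subgraphs (Ding and Du, 2023; Du, 2025), and related step-wise transitions occur for planted subgraphs (Lee et al., 2025).

The work closest to our question is covariance alignment. Han, Rigollet and Stepaniants (2023) show that a known $N\times N$ covariance can be aligned with independent Gaussian samples at a minimax sample size of order $N\log N$, up to unspecified constants. Other dynamic variants match two sets of graph signals (Liu, Scaglione and Wai, 2024), the time stamps of two autoregressions (Araya and Tyagi, 2025), or a diffusion tree to a network (Wang and Ying, 2026). These works do not give a sharp observation time for one trajectory of an interacting system.

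This paper makes three contributions for the model of Khabou et al. (2026). First, we find the sharp time at which each community loses its anonymity (Theorem 3.3). Second, we find the sharp time at which every node can be identified (Theorem 3.4). Both results allow inhibition and infinite memory, and use only the weakest stability condition of that paper. Third, we give a polynomial-time matching procedure that works long before individual edges can be detected (Theorem 4.2). The main tool is a quadratic expansion of the likelihood that holds for all relabellings at once.

Section 2 defines the problem and gives the heuristics. Section 3 states the thresholds, Section 4 presents the algorithm, and Section 5 lists what remains open. Appendix A contains the technical lemmata and Appendix B the proofs.

## 2 Definitions and preliminary results

### 2.1 General definitions and notations

We write $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, the Frobenius norm by $\|\cdot\|_F$, and row $i$ of a matrix $A$ by $A_i$. For a summable kernel $(\phi_k)_{k\ge1}$, let $\mathcal S(\phi)=\sum_k\phi_k$ and $(\phi*y)_t=\sum_{s=1}^{t-1}\phi_{t-s}y_s$.

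Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The constants $c,C>0$ do not depend on $N$. We write $\tilde O(x)$ for a quantity bounded by $Cx(\log N)^C$. Bounds are uniform in all free indices.

### 2.2 The SBM graph and its relabellings

The nodes are divided into classes $V_1,\dots,V_q$ of sizes $\alpha_hN$, with fixed $\alpha_h>0$. Whenever they appear together, $h$ is the class of node $i$ and $\ell$ is the class of node $j$.

The adjacency matrix $\Xi=(\xi_{ij})$ has independent entries. The variable $\xi_{ij}\sim\mathrm{Bernoulli}(p_{h\ell})$ indicates the edge $j\to i$, and the $p_{h\ell}\in[0,1]$ are fixed. The centred adjacency matrix and the centred in-degrees are
$$W_{ij}=\xi_{ij}-p_{h\ell},\qquad B_{i\ell}=\frac1N\sum_{j\in V_\ell}W_{ij}.$$

Let $\mathfrak S$ be the group of permutations that preserve each class. The support of a permutation is the set of nodes it moves, and $\mathfrak S_D$ is the subgroup with support contained in $D$. Put $A^\sigma_{ij}=A_{\sigma(i)\sigma(j)}$ and $B^\sigma_{i\ell}=B_{\sigma(i)\ell}$.

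Let $U_D$ be $W$ with its entries in $D^c\times D^c$ set to zero. Then $W^\sigma-W=U_D^\sigma-U_D$ for $\sigma\in\mathfrak S_D$.

**Lemma 2.1.** *The following properties define an event $E^N$ that holds whp.*

1. *$\|W\|_2\le C\sqrt N$.*
2. *$|B_{i\ell}|\le N^{-1/2}\log N$, and $|\sum_{i\in V_h}W_{ia}W_{ia'}|\le\sqrt N\log N$ for $a\ne a'$.*
3. *For every nonempty $D$ and every block $V_h\times V_\ell$, the sum of $(U_D)_{ij}^2$ over the block is within $|D|N^{3/4}$ of its mean. So is the sum of $(W^\sigma-W)_{ij}^2$, for every $\sigma\in\mathfrak S$ with support $D$.*

*Proof.* Part 1 is the norm bound for matrices with independent bounded centred entries (Vershynin, 2018, Theorem 4.4.5). Part 2 follows from Hoeffding's inequality.

Each sum in part 3 depends on at most $2|D|N$ independent entries, and each entry changes it by at most $2$. By McDiarmid's inequality, the bound fails with probability at most $2e^{-|D|\sqrt N/4}$. There are at most $N^m$ sets of size $m$, and at most $N^m$ permutations moving $m$ nodes, so a union bound concludes. ∎

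### 2.3 Poisson autoregression with hidden labels

Let $\psi\ge0$ be non-decreasing and $L$-Lipschitz. Let $\phi^{h\ell}$ be the summable kernel from class $\ell$ to class $h$, and let $\Pi^i_t$ be independent unit-rate Poisson processes, independent of $\Xi$. For $t\ge1$,
$$X^{hj}_t=(\phi^{h\ell}*Y^j)_t,\qquad u^i_t=\mu_h+\frac1N\sum_j\xi_{ij}X^{hj}_t,\qquad\lambda^i_t=\psi(u^i_t),\qquad Y^i_t=\Pi^i_t(\lambda^i_t).$$
We write $M^i_t=Y^i_t-\lambda^i_t$, and let $\mathcal F_t$ be generated by $\Xi$ and $(\Pi_s)_{s\le t}$. The mean-field recursion is
$$\bar X^{h\ell}_t=(\phi^{h\ell}*\bar\lambda^\ell)_t,\qquad\bar u^h_t=\mu_h+\sum_\ell\alpha_\ell p_{h\ell}\bar X^{h\ell}_t,\qquad\bar\lambda^h_t=\psi(\bar u^h_t).$$
The next two assumptions hold throughout.

**Assumption 2.2.** The matrix $\Lambda_{h\ell}=L\alpha_\ell p_{h\ell}\mathcal S(|\phi^{h\ell}|)$ has spectral radius less than one.

Under this assumption $\bar\lambda^h_t$ converges as $t\to\infty$ (Khabou et al., 2026, Proposition 2.4), and hence so does $\bar u^h_t$. We call the limits $\lambda_h$ and $u_h$.

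**Assumption 2.3.** We have $\inf_{h,t}\bar\lambda^h_t>0$. The function $\psi$ is continuously differentiable near each $u_h$, and $\psi'(u_h)>0$.

Let $\pi$ be uniform on $\mathfrak S$ and independent of everything else. The observer knows the parameters and sees the graph $\Xi$ together with the anonymised series $(Y^{\pi(i)}_t)_{i\le N,\,t\le T}$. An estimator $\hat\pi:[N]\to[N]$ is any function of these data, possibly randomised. Its accuracy on class $h$ is
$$\mathrm{ov}_h(\hat\pi)=\frac1{|V_h|}\#\{i\in V_h:\hat\pi(i)=\pi(i)\}.$$

The observer is thus told the class of each series. If the $\lambda_h$ are distinct, Lemmas A.1 and A.2(a) show that the classes can be read from the time averages whp. Our thresholds then also hold when $\pi$ is uniform over all permutations.

**Remark 2.4.** We only use horizons $T\le N^2$, for which we may assume that $0<\inf\psi\le\sup\psi<\infty$. To see this, clip $\psi$ at two levels $0<c_0<\inf\bar\lambda$ and $C_0>\sup\bar\lambda$. This preserves the assumptions and the mean-field trajectory. By Lemma A.2(a), whp the clipped process does not reach these levels up to time $T$, so it coincides with the original process. The theorems therefore transfer to the original model. From now on $\psi$ is clipped.

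Let $P_\Xi(y)$ be the probability of the count array $y$ given the graph, and define
$$w(\sigma)=\frac{P_{\Xi^\sigma}(Y)}{P_\Xi(Y)},\qquad\mathcal Z=\sum_{\sigma\in\mathfrak S}w(\sigma).$$
By Bayes' formula, the candidate $\sigma\circ\pi$ has posterior probability $w(\sigma)/\mathcal Z$. Its accuracy on class $h$ is the fraction of $V_h$ fixed by $\sigma$.

### 2.4 Heuristics and the information matrix

Put $Z^{hj}_t=X^{hj}_t-\bar X^{h\ell}_t$ and $Z^h_t=(Z^{hj}_t)_{j\le N}$. For $b\in\mathbb R^{N\times q}$ and $A\in\mathbb R^{N\times N}$, let
$$d^i_t(b)=\sum_\ell b_{i\ell}\bar X^{h\ell}_t,\qquad z^i_t(A)=\frac1N\langle A_i,Z^h_t\rangle,\qquad\Delta^i_t(b,A)=d^i_t(b)+z^i_t(A).$$
The input of node $i$ splits exactly as
$$u^i_t=u^{0,h}_t+\Delta^i_t(B,W),\qquad u^{0,h}_t=\mu_h+\frac1N\sum_jp_{h\ell}X^{hj}_t.\tag{2.1}$$
The first term is common to the class. The second carries the identity of the node. Define
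$$g_h=\frac{\psi'(u_h)}{\lambda_h},\qquad\gamma_h=\lambda_hg_h^2,\qquad v_{h\ell}=\lambda_\ell\sum_k(\phi^{h\ell}_k)^2,$$
and the information matrix
$$\kappa_{h\ell}=\tfrac12\alpha_h\alpha_\ell\,p_{h\ell}(1-p_{h\ell})\,\gamma_hv_{h\ell}.$$

Informally, regressing $Y^i$ on $Z^{hj}$ measures $W_{ij}$ with a noise of variance $N^2/(T\gamma_hv_{h\ell})$. The block $V_h\times V_\ell$ then supplies about $T\kappa_{h\ell}$ nats. An edge helps only if both its ends are labelled correctly, and each correct label costs about $\log N$ nats. For $T\sim\tau N\log N$, labelling a fraction $x_h$ of each class correctly should therefore give a net gain of $\Psi(x)N\log N$, where
$$\Psi(x)=\tau\kappa(x)-\alpha(x),\qquad\kappa(x)=\sum_{h,\ell}\kappa_{h\ell}x_hx_\ell,\qquad\alpha(x)=\sum_h\alpha_hx_h.$$

A proof has to deal with three difficulties. The regressors depend on the graph. The in-degree term in (2.1) is of the same order as the term used above. Finally, some relabellings align with the counts and change the intensities by order one.

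## 3 Identification of the nodes as $N$ grows

In this section $T\sim\tau N\log N$, with $\tau\in(0,\infty)$ fixed.

Let $R_{b,A}$ be the law of the count array whose inputs are $u^{0,h}_t+\Delta^i_t(b,A)$. By (2.1), $P_{\Xi^\sigma}=R_{B^\sigma,W^\sigma}$. For a perturbation $\theta=(b,A)$, define
$$\mathcal L(\theta)=\log\frac{R_{B+b,W+A}(Y)}{R_{B,W}(Y)},\qquad\mathcal G(\theta)=\sum_{i,t}g_hM^i_t\Delta^i_t(\theta),$$
$$\mathcal Q(\theta)=\sum_{i,t}\gamma_hd^i_t(b)^2+\frac T{N^2}\sum_{i,j}\gamma_hv_{h\ell}A_{ij}^2.$$
We abbreviate $(b,0)$ to $b$ and $(0,A)$ to $A$.

For a nonempty set $D$, let $\Theta_D$ consist of the pairs $(b,A)$ such that:

- $b$ vanishes outside the rows in $D$, and $|b_{i\ell}|\le2N^{-1/2}\log N$;
- $A$ is $\pm U_D^\sigma$ or $U_D^\sigma-U_D$ for some $\sigma\in\mathfrak S_D$, or $A=U'_D:=\sum_{a\in D}U_{\{a\}}-U_D$.

The matrix $U'_D$ is the off-diagonal part of $W$ on $D\times D$.

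**Proposition 3.1.** *There is an event $\Omega^N\subset E^N$, holding whp, with the following property. For fixed $r,s\in\mathbb R$, uniformly over graphs in $E^N$, sets $D$ and $\theta\in\Theta_D$,*
$$\mathbb E\big[e^{s\mathcal L(\theta)+r\mathcal G(\theta)}\mathbf 1_{\Omega^N}\,\big|\,\Xi\big]\le\exp\Big(\frac{(r+s)^2-s}2\,\mathcal Q(\theta)+o\big(\mathcal Q(\theta)+|D|\log N\big)\Big).$$

*Proof.* See Section B.1.

### 3.1 Identification on average

For a set $D$, put $x_h(D)=|V_h\setminus D|/|V_h|$, and let $\mathcal Z_D$ be the sum of $w(\sigma)$ over the $\sigma\in\mathfrak S$ with support $D$. We identify subsets of $[q]$ with their indicator vectors, and write $\mathbf 1=(1,\dots,1)$.

**Proposition 3.2.** *Whp, uniformly in $D$,*
$$\frac{\log\mathcal Z_D}{N\log N}\le\Psi(x(D))-\Psi(\mathbf 1)+o(1),\qquad\frac{\log\mathcal Z}{N\log N}\ge\max_{S\subseteq[q]}\Psi(S)-\Psi(\mathbf 1)-o(1).$$

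*Proof.* See Section B.2.

Define $\tau_h\in(0,\infty]$ by
$$\frac1{\tau_h}=\max_{S\ni h}\ \min_{S'\subseteq S\setminus\{h\}}\frac{\kappa(S)-\kappa(S')}{\alpha(S\setminus S')}.\tag{3.1}$$

**Theorem 3.3.** *Let $T\sim\tau N\log N$.*

1. *There is an estimator such that $\mathrm{ov}_h(\hat\pi)\to1$ in probability for every class $h$ with $\tau>\tau_h$.*
2. *If $\tau<\tau_h$, then $\mathrm{ov}_h(\hat\pi)\to0$ in probability for every estimator.*

*Proof.* See Section B.3.

Away from the thresholds, the best achievable fraction of correct labels is therefore the step function $\sum_h\alpha_h\mathbf 1_{\tau>\tau_h}$.

### 3.2 Identification of every node

Put
$$\bar\kappa_h=\sum_\ell(\kappa_{h\ell}+\kappa_{\ell h}),\qquad\tau^*=\max_h\frac{2\alpha_h}{\bar\kappa_h}\in(0,\infty].$$

**Theorem 3.4.** *Let $T\sim\tau N\log N$. If $\tau>\tau^*$, some estimator satisfies $\mathbb P(\hat\pi=\pi)\to1$. If $\tau<\tau^*$, every estimator satisfies $\mathbb P(\hat\pi=\pi)\to0$.*

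*Proof.* See Section B.4.

The condition $\tau>\tau^*$ says that the edges at each node supply more than $2\log N$ nats. The same factor $2$ appears in Gaussian database alignment (Dai, Cullina and Kiyavash, 2019).

**Remark 3.5.** With one class the two thresholds coincide, and the critical horizon is
$$T=\frac{2N\log N}{p(1-p)\,\psi'(u_1)^2\sum_k\phi_k^2}.$$
In the linear model it does not depend on the baseline $\mu$. It is finite for a nonzero kernel with $\mathcal S(\phi)=0$, even though such a kernel has no effect on the limiting rate.

With several classes the thresholds can all differ. Take the linear model with $\alpha=(\frac12,\frac12)$, all $p_{h\ell}=\frac12$ and $\mu=(\frac58,\frac34)$. Use kernels of lag one, with $\phi^{11}_1=1$ and the other three equal to $\frac12$. Then $\lambda_1=\lambda_2=1$, $\kappa_{11}=\frac1{32}$, and the other entries of $\kappa$ equal $\frac1{128}$. Hence
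$$\tau_1=16,\qquad\tau_2=\tfrac{64}3,\qquad\tau^*=32.$$

## 4 Application: matching in polynomial time

The estimators in Section 3 search over $\mathfrak S$. The obvious alternative is to reconstruct the edges first, but this cannot work for $T=o(N^2)$. Indeed, changing one edge gives a relative entropy of at most $CN^{-2}\sum_t\mathbb E(X^{hj}_t)^2\le CT/N^2$ between the two laws of the counts.

We instead use the mean counts to sort the series roughly by in-degree, and then estimate how many edges each node sends to each group. Signatures built on degrees go back to Babai, Erdős and Selkow (1980); see also Ding, Ma, Wu and Xu (2021).

### 4.1 Formulation

**Assumption 4.1.** All kernels satisfy $\sum_kk|\phi^{h\ell}_k|<\infty$, and $\psi'$ is Lipschitz near each $u_h$.

Fix a target class $\ell$ and a class $h$, possibly equal to $\ell$, with $0<p_{h\ell}<1$ and $\mathcal S(\phi^{h\ell})\ne0$. For $\varepsilon\in(0,\frac13)$, let $n=\lceil N^{5/3+\varepsilon}\rceil$ and $K=\lceil N^{1/3}\rceil$. The procedure does not use the order of the series within a class, so we may describe it with their true labels.

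1. For $i\in V_h$, compute from the counts
$$\tilde Y^i_t=\frac{Y^i_t-\psi(u^{0,h}_t)}{\psi'(u_h)},\qquad\hat d_i=\frac1n\sum_{t\le n}\tilde Y^i_t.$$
From the graph, compute $d_i=\sum_{\ell'}B_{i\ell'}\mathcal S(\phi^{h\ell'})\lambda_{\ell'}$.

2. For $k\in[K]$, let $I_k=\{i\in V_h:\sqrt Nd_i\in(\frac{k-1}K,\frac kK]\}$. Define $\hat I_k$ in the same way from $\hat d_i$.

3. For $a,j\in V_\ell$, form the signatures in $\mathbb R^K$
$$s_a=\sqrt{\tfrac KN}\Big(\sum_{i\in I_k}W_{ia}\Big)_k,\qquad\hat s_j=\sqrt{\tfrac KN}\Big(\sum_{i\in\hat I_k}\hat W_{ij}\Big)_k,$$
where
$$\hat W_{ij}=\frac N{nv_{h\ell}}\sum_{t=n+1}^{2n}(\tilde Y^i_t-\hat d_i)Z^{hj}_t.$$

4. Assign series $j$ to a node $a\in V_\ell$ that minimises $\|\hat s_j-s_a\|_2$.

**Theorem 4.2.** *Under Assumption 4.1, if $T\ge2n$, this estimator satisfies $\mathrm{ov}_\ell(\hat\pi)\to1$ in probability.*

*Proof.* See Section B.5.

### 4.2 Complexity analysis

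The convolutions cost $O(Nn\log n)$ operations by the fast Fourier transform. If the residuals are first summed within each group, the signatures cost $O(KNn)$. The last step costs $O(KN^2)$. The total is $O(N^{4/3}n)$.

## 5 Discussion

The mean-field approximation can be accurate at every time while a long trajectory still determines every label. The time this takes is set by the variances $p_{h\ell}(1-p_{h\ell})$ of the edges, whereas the mean-field limit involves only their means.

We do not know whether the exponent $5/3$ can be improved in polynomial time. In our procedure it arises because about $N^2/T$ groups are needed, while the mean counts resolve only about $\sqrt{T/N}$. We also leave open the behaviour exactly at the thresholds, the case of unknown parameters, and the continuous-time model.

# Supplementary Material

## A Technical lemmata

Let $\chi(x)=e^x-1-x$ and $\varphi_k=\max_{h,\ell}|\phi^{h\ell}_k|$. An array $f=(f^i_t)$ is predictable if $f_t$ is $\mathcal F_{t-1}$-measurable. Sums without indices run over $i\le N$ and $t\le T$.

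**Lemma A.1.** *For predictable $f$, the variable $\mathcal E(f)=\exp\sum\big(fM-\lambda\chi(f)\big)$ has mean one given $\Xi$. For deterministic $y>0$,*
$$\mathbb P\Big(\Big|\sum fM\Big|>y\log^2N,\ \sum f^2\le y^2\Big)\le Ce^{-\log^2N}.$$

*Proof.* Given $\mathcal F_{t-1}$, the $Y^i_t$ are independent Poisson variables, which gives the first claim. For the second, apply Markov's inequality to $\mathcal E(\pm f/y)$, using $\chi(x)\le x^2$ on $[-1,1]$ and $\lambda\le C$. ∎

The bound may be applied to polynomially many arrays at once. We now split $Z=H+F$ into noise and feedback:
$$H^{hj}=\phi^{h\ell}*M^j,\qquad F^{hj}=\phi^{h\ell}*(\lambda^j-\bar\lambda^\ell).$$

**Lemma A.2.** *If $T\le N^2$, the following bounds hold whp for all nodes, all classes and all $t\le T$.*

(a) *$Y^i_t\le\log N$ and $u^i_t-\bar u^h_t=\tilde O(N^{-1/2})$. Consequently $F^{hj}_t=\tilde O(N^{-1/2})$ and $Z^{hj}_t=\tilde O(1)$.*

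(b) *$\langle W_a,H^h_t\rangle=\tilde O(\sqrt N)$ and $\langle W_a,F^h_t\rangle=\tilde O(1)$.*

(c) *$\|Z^h_t\|_2^2\le CN$. If $T=\tilde O(N)$, then also $\sum_t\langle x,Z^h_t\rangle^6\le CN^3\|x\|_2^6$ for all $x\in\mathbb R^N$.*

*Proof.* Fix a matrix $\Lambda'$ whose entries are strictly larger than those of $\Lambda$ and whose spectral radius is less than one. Then $(I-\Lambda')^{-1}$ is non-negative. Vector inequalities below are entrywise.

(a) The first bound is a Poisson tail estimate. For the second, write
$$u^i_t-\bar u^h_t=d^i_t(B)+\frac1N\sum_j\xi_{ij}H^{hj}_t+\frac1N\sum_j\xi_{ij}F^{hj}_t.$$
Lemma A.1 gives $\sum_{j\in V_\ell}\xi_{ij}M^j_s=\tilde O(\sqrt N)$. Together with Lemma 2.1, this shows that the first two terms are $\tilde O(N^{-1/2})$.

Let $e_h=\max_{i\in V_h,\,t\le T}|u^i_t-\bar u^h_t|$. Since $N^{-1}\sum_{j\in V_\ell}\xi_{ij}=\alpha_\ell p_{h\ell}+o(1)$, we obtain $e\le\Lambda'e+\tilde O(N^{-1/2})\mathbf 1$. Hence $e_h=\tilde O(N^{-1/2})$.

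(b) The first bound follows from Lemma A.1 as in (a). For the second, fix $a$ and construct $(Y',\lambda',u')$ from the same Poisson processes, with one change: node $a$ is given the mean-field intensity of its class. This process is independent of the row $W_a$.

Given $\mathcal F_{t-1}$, the variables $|Y^j_t-Y'^j_t|$ are independent and Poisson with means $|\lambda^j_t-\lambda'^j_t|$. For fixed $\eta>0$, Chernoff's bound therefore gives, whp for all $a,i,\ell,t$,
$$\sum_{j\in V_\ell}\xi_{ij}|Y^j_t-Y'^j_t|\le(1+\eta)\sum_{j\in V_\ell}\xi_{ij}|\lambda^j_t-\lambda'^j_t|+\log^2N.$$
The term $j=a$ on the right is bounded. Let $e'_h=\max_{i\in V_h\setminus\{a\},\,t\le T}|u^i_t-u'^i_t|$. For small $\eta$ we get $e'\le\Lambda'e'+\tilde O(N^{-1})\mathbf 1$. Hence $\sum_j|\lambda^j_t-\lambda'^j_t|=\tilde O(1)$.

By independence, Hoeffding's inequality and (a), whp
$$\Big|\sum_{j\in V_\ell}W_{aj}(\lambda'^j_t-\bar\lambda^\ell_t)\Big|\le\log N\Big(\sum_{j\in V_\ell}(\lambda'^j_t-\bar\lambda^\ell_t)^2\Big)^{1/2}=\tilde O(1).$$
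The left side is thus also $\tilde O(1)$ with $\lambda$ in place of $\lambda'$. Convolve with $\phi^{h\ell}$ and sum over $\ell$.

(c) Hoeffding's inequality, applied given $\mathcal F_{t-1}$ to $\min\{(M^j_t)^2,\log^2N\}$, gives $\|M_t\|_2^2\le CN$. Lemma A.1 gives $\sum_{j\in V_\ell}M^j_tM^j_s=\tilde O(\sqrt N)$ for $s\ne t$. Expanding the convolutions and using $\|F^h_t\|_2=\tilde O(1)$, we find
$$|\langle Z^h_t,Z^h_s\rangle|\le CN\sum_k\varphi_k\varphi_{k+|t-s|}+\tilde O(\sqrt N).$$
The case $s=t$ is the first claim.

The Gram matrix of the tensors $(Z^h_t)^{\otimes3}$ has entries $\langle Z^h_t,Z^h_s\rangle^3$. Its norm is at most its largest absolute row sum, which is bounded by $CN^3+\tilde O(TN^{3/2})$. Since $\langle x,Z^h_t\rangle^6=\langle x^{\otimes3},(Z^h_t)^{\otimes3}\rangle^2$, the second claim follows. ∎

Let $\Gamma_h$ be the orthogonal projection of $\mathbb R^T$ onto the span of the $q$ deterministic sequences $(\bar X^{h\ell}_t)_{t\le T}$.

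**Lemma A.3.** *If $cN\log N\le T\le N^2$, then whp, for each $h$:*

(a) *$\big\|T^{-1}\sum_tH^h_t(H^h_t)^\top-\mathrm{diag}_j(v_{h\ell})\big\|_2=o(1)$.*

(b) *$\sum_j\big(\|\Gamma_hM^j\|_2^2+\|\Gamma_hH^{hj}\|_2^2\big)\le N\sqrt{\log N}$.*

*Proof.* (a) Let $\vartheta=(\log N)^{1/8}$. Write the $N\times T$ matrix $M$ as $M'+M''+M'''$, by conditionally centring the three variables $Y\mathbf 1_{Y\le\vartheta}$, $Y\mathbf 1_{\vartheta<Y\le\log N}$ and $Y\mathbf 1_{Y>\log N}$. By Poisson tail bounds, the entries of $M'''$ are at most $N^{-2}$ in absolute value whp. Those of $M''$ have conditional variance at most $e^{-\vartheta}$.

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). It concerns an $N\times T$ matrix martingale started at zero, whose increments have norm at most $y$ and whose row and column predictable variations have norm at most $v$. It states that the norm of the martingale exceeds $x$ with probability at most
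$$(N+T)\exp\Big(-\frac{x^2}{2v+2xy/3}\Big).$$
Reveal the entries of $M''$ one at a time, in order of time. Take $y=\log N$, $v=Te^{-\vartheta}$ and $x=\sqrt T/\log N$. This gives $\|M-M'\|_2=o(\sqrt T)$ whp.

Now fix lags $0\le k\le k'$ and unit vectors $x,x'$. Put $S_t=\langle x,M'_{t-k}\rangle\langle x',M'_{t-k'}\rangle$, with $M'_t=0$ for $t\le0$. By Hoeffding's lemma, both factors are sub-Gaussian with norm at most $C\vartheta$ given $\mathcal F_{t-k'-1}$.

Along each residue class of $t$ modulo $k'-k+1$, the variables $S_t-\mathbb E[S_t|\mathcal F_{t-k-1}]$ are therefore martingale differences with conditional sub-exponential norm at most $C\vartheta^2$. For fixed $\eta\in(0,1)$, Bernstein's inequality shows that their total exceeds $\eta T$ in absolute value with probability at most $C\exp(-c\eta^2T/\vartheta^4)$. Since $T/\vartheta^4\gg N$, we may take a union bound over $x,x'$ in a $\frac14$-net of the sphere of size $9^N$.

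The conditional expectations vanish if $k<k'$. If $k=k'$, they come from the conditional variances of the $M'^j_t$, whose time averages are $\lambda_\ell+o(1)$ by Lemma A.2(a). Thus, first for $M'$ and then for $M$,
$$\Big\|\frac1T\sum_tM_{t-k}M_{t-k'}^\top-\mathbf 1_{k=k'}\,\mathrm{diag}_j(\lambda_\ell)\Big\|_2\to0$$
in probability. In particular $\|M\|_2^2\le CT$ whp.

Finally, expand $H^h_t=\sum_k\mathrm{diag}_j(\phi^{h\ell}_k)M_{t-k}$. The terms with $\max(k,k')>k_0$ contribute at most $C\sum_{k>k_0}\varphi_k$ in norm. Let $N\to\infty$ and then $k_0\to\infty$.

(b) Let $e\in\mathbb R^T$ be a deterministic unit vector. Orthogonality of martingale differences and Young's inequality give $\mathbb E\langle e,M^j\rangle^2+\mathbb E\langle e,H^{hj}\rangle^2\le C$. Since $\Gamma_h$ has rank at most $q$, the sum has mean at most $CN$. Apply Markov's inequality. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

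Let $\Omega^N$ be the intersection of $E^N$ with the events of Lemmas A.2 and A.3, where the $o(1)$ in Lemma A.3(a) is a fixed deterministic sequence. We work on $\Omega^N$.

Let $\theta=(b,A)\in\Theta_D$ and $m=|D|$. Then
$$|A_{ij}|\le2,\qquad\|A\|_F^2\le8mN,\qquad\|A\|_2\le C\sqrt N.$$

**Step 1: the quadratic form.** We show that
$$\sum\gamma_h\Delta^i_t(\theta)^2=\mathcal Q(\theta)+o\big(\mathcal Q(\theta)+m\log N\big).\tag{B.1}$$

First consider the feedback term $\mathcal R=N^{-2}\sum\langle A_i,F^h_t\rangle^2$. If $m\ge\sqrt N$, then
$$\mathcal R\le N^{-2}\|A\|_2^2\sum_{h,t}\|F^h_t\|_2^2=\tilde O(1).$$
Suppose instead that $m<\sqrt N$. A row $i\notin D$ has at most $m$ nonzero entries, so $\langle A_i,F^h_t\rangle=\tilde O(m/\sqrt N)$. Outside the columns in $D$, a row $i\in D$ equals $0$, $\pm W_{\sigma(i)}$ or $W_{\sigma(i)}-W_i$. Lemma A.2(b) then gives $\langle A_i,F^h_t\rangle=\tilde O(1)$. Hence $\mathcal R=\tilde O(m^2/N)$. In both cases $\mathcal R=o(m)$.

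Next, Lemma A.3(a) gives
$$N^{-2}\sum\gamma_h\langle A_i,H^h_t\rangle^2=\mathcal Q(A)+o(m\log N).$$
The sequence $d^i(b)$ lies in the range of $\Gamma_h$. Lemma A.3(b) and the Cauchy–Schwarz inequality therefore give
$$\frac1N\Big|\sum\gamma_hd^i_t(b)\langle A_i,H^h_t\rangle\Big|\le C\big(\mathcal Q(b)\,m\sqrt{\log N}\big)^{1/2}=o\big(\mathcal Q(b)+m\log N\big).$$
The cross terms involving $F$ are negligible by the Cauchy–Schwarz inequality. This proves (B.1).

**Step 2: early times and large perturbations.** Fix $t_0$ and $\delta>0$. We have $d^i_t=\tilde O(N^{-1/2})$, and $d^i_t=0$ for $i\notin D$. By Lemma A.2(c), $|z^i_t|\le C\|A_i\|_2/\sqrt N\le C$. The terms with $t<t_0$ thus contribute $O(m)$ to $\sum\Delta^2$.

For large $N$, the inequality $|\Delta|>\delta$ implies $|\Delta|\le2|z|$. By Lemma A.2(c) again,
$$\sum\Delta^2\mathbf 1_{|\Delta|>\delta}\le C\delta^{-4}\sum z^6\le C\delta^{-4}N^{-3}\sum_i\|A_i\|_2^6\le C\delta^{-4}m.$$

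**Step 3: the likelihood.** Put $\omega^i_t=\log\psi(u^i_t+\Delta^i_t)-\log\psi(u^i_t)$ and $f=s\omega+rg_h\Delta$. These arrays are predictable, and $\mathcal L(\theta)=\sum(\omega M-\lambda\chi(\omega))$. Consequently
$$s\mathcal L(\theta)+r\mathcal G(\theta)=\log\mathcal E(f)+\sum\lambda\big(\chi(f)-s\chi(\omega)\big).$$
Since $\log\psi$ is Lipschitz and $|\Delta|\le C$, each summand is $O(\Delta^2)$.

Given $\eta\in(0,1)$, choose $t_0$ and $\delta$ so that, for large $N$, the conditions $t\ge t_0$ and $|\Delta|\le\delta$ imply $|\lambda^i_t-\lambda_h|\le\eta$ and $|\omega-g_h\Delta|\le\eta|\Delta|$. This is possible by Assumption 2.3 and Lemma A.2(a). Each such summand equals
$$\Big(\frac{(r+s)^2-s}2\gamma_h+O(\eta)\Big)\Delta^2.$$
By Step 2, the remaining summands total $O(m)$. As $\eta$ is arbitrary, (B.1) yields, on $\Omega^N$,
$$s\mathcal L(\theta)+r\mathcal G(\theta)-\log\mathcal E(f)=\frac{(r+s)^2-s}2\mathcal Q(\theta)+o\big(\mathcal Q(\theta)+m\log N\big).\tag{B.2}$$
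The proposition follows from Lemma A.1. ∎

### B.2 Proof of Proposition 3.2

We begin with two consequences of Proposition 3.1, which are used again in Section B.4.

**Lemma B.1.** *Let $m=m_N\ge1$. Let $\mathcal A\subset\bigcup_{|D|\le m}\Theta_D$ depend only on the graph, with $|\mathcal A|\le N^{Cm}$ and $\max_{\mathcal A}\mathcal Q\le Cm\log N$. Then whp:*

1. *$\max_{\mathcal A}|\mathcal L-\mathcal G+\frac12\mathcal Q|=o(m\log N)$.*
2. *If either $\log|\mathcal A|$ or $\max_{\mathcal A}\mathcal Q$ is $o(m\log N)$, then $\max_{\mathcal A}|\mathcal G|=o(m\log N)$.*

*Proof.* Fix $\eta>0$. Apply Proposition 3.1 with $r=-s$, for both signs of $s$. On $\Omega^N$, the first maximum exceeds $\eta m\log N$ with probability at most
$$2|\mathcal A|\exp\big(-(|s|\eta-o(1))m\log N\big).$$
This tends to zero if $|s|$ is a large constant.

With $s=0$, the corresponding bound for the second maximum is
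$$2|\mathcal A|\exp\big(\tfrac12r^2\max\mathcal Q-(|r|\eta-o(1))m\log N\big).$$
Take $|r|$ small in the first case and large in the second. ∎

The next lemma uses the planting argument (Achlioptas and Coja-Oghlan, 2008; see also Mossel et al., 2023). Rounding the in-degrees makes it applicable here.

**Lemma B.2.** *Let $m=m_N\to\infty$. Whp, for all $D$ of size $m$,*
$$\log\mathcal Z\ge\log|\mathfrak S_D|-\log\binom Nm-\mathcal G(U_D)-\tfrac12\mathcal Q(U_D)-o(m\log N).$$

*Proof.* Consider the arrays $\beta=(\beta_{i\ell})_{i\in D,\,\ell\le q}$ with entries in $(\sqrt N\log N)^{-1}\mathbb Z$ of absolute value at most $N^{-1/2}\log N$. There are at most $(3\log^2N)^{qm}$ of them.

Fix $D$ and $\beta$. Let $R=R_{B',W-U_D}$, where $B'$ is $B$ with its rows in $D$ replaced by $\beta$. For $\sigma\in\mathfrak S_D$, the substitution $\Xi\mapsto\Xi^\sigma$ preserves the law of $\Xi$. It also leaves unchanged both $R$ and the average
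$$\bar P=|\mathfrak S_D|^{-1}\sum_{\sigma\in\mathfrak S_D}P_{\Xi^\sigma}.$$
Averaging over these substitutions gives, for $\eta>0$,
$$\mathbb P\big(\bar P(Y)\le\eta R(Y)\big)=\mathbb E\sum_yP_\Xi(y)\mathbf 1_{\bar P(y)\le\eta R(y)}=\mathbb E\sum_y\bar P(y)\mathbf 1_{\bar P(y)\le\eta R(y)}\le\eta.$$
Take $\eta^{-1}=N\binom Nm(3\log^2N)^{qm}$. By a union bound, whp for all $D$ and $\beta$,
$$\mathcal Z\ge\eta\,|\mathfrak S_D|\,\frac{R(Y)}{P_\Xi(Y)}.$$

Now choose $\beta$ by rounding $B$ towards zero. The last ratio is then $e^{\mathcal L(b,-U_D)}$, where $b=B'-B$ satisfies $\mathcal Q(b)\le CTm/(N\log^2N)=o(m)$. Apply Lemma B.1(1) to the pairs $(b,-U_D)$, and Lemma B.1(2) to the pairs $(b,0)$. ∎

We turn to the proposition. Let $\sigma$ have support $D$. For $(i,j)\notin D^c\times D^c$, the entries $W^\sigma_{ij}$ and $W_{ij}$ are independent and have the same law. Lemma 2.1(3) therefore gives
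$$\begin{aligned}\mathcal Q(U_D)&=2T\big(\kappa(\mathbf 1)-\kappa(x(D))\big)+o(|D|\log N),\\ \mathcal Q(W^\sigma-W)&=2\mathcal Q(U_D)+o(|D|\log N).\end{aligned}\tag{B.3}$$

**Upper bound.** The case $D=\emptyset$ is trivial. Otherwise $\log w(\sigma)=\mathcal L(b,U_D^\sigma-U_D)$, with $b=B^\sigma-B$. Lemma 2.1(1) gives $\|B\|_F\le C$, so $\mathcal Q(b)\le CT$. By (B.3) and Lemma B.1(1) with $m=N$, whp for all $\sigma$,
$$\log w(\sigma)=\big[\mathcal G(b)-\tfrac12\mathcal Q(b)\big]+\mathcal G(U^\sigma_D)-\mathcal G(U_D)-\mathcal Q(U_D)+o(T).$$
Completing the square bounds the bracket from above by $C\sum_i\|\Gamma_hM^i\|_2^2$. This is $o(T)$ by Lemma A.3(b).

As in Wu, Xu and Yu (2022), we treat the two other linear terms separately. There are only $2^N$ sets $D$, so $\mathcal G(U_D)=o(T)$ uniformly by Lemma B.1(2). Moreover $\mathcal Q(U^\sigma_D)=\mathcal Q(U_D)$. Proposition 3.1 with $(r,s)=(1,0)$ and Markov's inequality then give, whp for all $D$,
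$$\sum_{\sigma\in\mathfrak S_D}e^{\mathcal G(U^\sigma_D)}\le4^NN^{|D|}e^{\mathcal Q(U_D)/2+o(T)}.$$
Thus $\log\mathcal Z_D\le|D|\log N-\frac12\mathcal Q(U_D)+o(T)$. Since $|D|=N\alpha(\mathbf 1-x(D))$, this is the claim by (B.3).

**Lower bound.** For $S=[q]$, use $\mathcal Z\ge w(\mathrm{id})=1$. Otherwise apply Lemma B.2 to $D=\bigcup_{h\notin S}V_h$. Here $\log|\mathfrak S_D|=|D|\log N-O(N)$, $\log\binom Nm=O(N)$ and $\mathcal G(U_D)=o(T)$. Conclude with (B.3). ∎

### B.3 Proof of Theorem 3.3

Let $S^*$ maximise $\Psi$ over the subsets of $[q]$.

If $h\in S^*$, then $\Psi(S^*)\ge\Psi(S')$ for all $S'\subseteq S^*\setminus\{h\}$. By (3.1), this gives $\tau\ge\tau_h$.

If $h\notin S^*$, take any $S\ni h$ and put $S'=S\cap S^*$. As the $\kappa_{h\ell}$ are non-negative,
$$\kappa(S)-\kappa(S')\le\kappa(S\cup S^*)-\kappa(S^*)\le\alpha(S\setminus S')/\tau.$$
By (3.1), this gives $\tau\le\tau_h$. So every maximising set contains $h$ when $\tau>\tau_h$, and none does when $\tau<\tau_h$.

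Now let $x$ maximise $\Psi$ on $[0,1]^q$. Let $S$ be a random set containing each $h$ independently with probability $x_h$. Then $\mathbb E\Psi(S)\ge\Psi(x)$, so $S$ is almost surely a maximiser. Hence the maxima over sets and over the cube agree. Moreover $x_h=1$ if $\tau>\tau_h$, and $x_h=0$ if $\tau<\tau_h$.

Let $\tilde\pi$ be drawn from the posterior. By compactness, outside any neighbourhood of its maximisers, $\Psi$ is below its maximum by a positive constant. By Proposition 3.2, the corresponding sets $D$ have total posterior probability at most $2^Ne^{-cN\log N}$ whp. Therefore $\mathrm{ov}_h(\tilde\pi)$ tends in probability to $1$ if $\tau>\tau_h$, and to $0$ if $\tau<\tau_h$. This proves part 1.

For part 2, let $\nu_{ia}$ be the posterior probability that $\pi(i)=a$. Every estimator satisfies
$$\mathbb E\,\mathrm{ov}_h(\hat\pi)\le\frac1{|V_h|}\sum_{i\in V_h}\mathbb E\max_a\nu_{ia}\le\Big(\frac1{|V_h|}\sum_{i\in V_h}\mathbb E\sum_a\nu_{ia}^2\Big)^{1/2}=\big(\mathbb E\,\mathrm{ov}_h(\tilde\pi)\big)^{1/2}.$$
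The right side tends to zero. ∎

### B.4 Proof of Theorem 3.4

**The case $\tau>\tau^*$.** We show that whp $w(\sigma)<1$ for all $\sigma\ne\mathrm{id}$, so that maximum likelihood recovers $\pi$.

Let $\sigma$ have support $D$. Put $m=|D|$ and $y=\mathbf 1-x(D)$. Then
$$\begin{aligned}\kappa(\mathbf 1)-\kappa(x(D))&=\sum_{h,\ell}\kappa_{h\ell}(y_h+y_\ell-y_hy_\ell)\\&\ge\Big(1-\frac{\max_hy_h}2\Big)\sum_h\bar\kappa_hy_h\ \ge\ \big(2-\max_hy_h\big)\frac m{\tau^*N}.\end{aligned}\tag{B.4}$$
Proposition 3.1 with $(r,s)=(0,\frac12)$, together with (B.3), gives
$$\mathbb P\big(w(\sigma)\ge1,\ \Omega^N\big)\le\exp\Big(-\frac T2\big(\kappa(\mathbf 1)-\kappa(x(D))\big)+o(m\log N)\Big).$$
If $\eta>0$ is small and $m\le\eta N$, then (B.4) bounds this by $N^{-(1+c)m}$. At most $N^m$ permutations move $m$ nodes, so a union bound excludes all these $\sigma$.

If $m>\eta N$, Proposition 3.2 and (B.4) give $\log\mathcal Z_D\le(1-\tau/\tau^*)m\log N+o(T)<0$.

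**The case $\tau<\tau^*$.** Choose a class $h_0$ with $\nu:=\tau\bar\kappa_{h_0}/\alpha_{h_0}<2$. We shall find many more than $\sqrt N$ nodes whose data say almost nothing about their labels, and then apply Lemma B.2 to them.

For $a\in V_{h_0}$, (B.3) gives $\mathcal Q(U_{\{a\}})=(2\nu+o(1))\log N$. Define
$$\zeta_a=-\frac{\mathcal G(U_{\{a\}})}{\log N},\qquad f^{a,i}_t=-\tfrac12g_hz^i_t(U_{\{a\}}).$$
By (B.2) with $(r,s)=(-\frac12,0)$, on $\Omega^N$,
$$\sum\lambda\chi(f^a)=\big(\tfrac\nu4+o(1)\big)\log N,\qquad\mathcal E(f^a)=N^{\zeta_a/2-\nu/4+o(1)}.\tag{B.5}$$

*Step 1: a law of large numbers.* We have $\mathcal E(f^a)\mathcal E(f^{a'})=\mathcal E(f^a+f^{a'})\,e^{c_{aa'}(T)}$, where
$$c_{aa'}(n)=\sum_{t\le n}\sum_i\lambda^i_t\big(e^{f^{a,i}_t}-1\big)\big(e^{f^{a',i}_t}-1\big).$$
On $\Omega^N$, Lemma A.2 gives $f^{a,a}_t=\tilde O(N^{-1/2})$. For $i\ne a$,
$$f^{a,i}_t=-\frac{g_hW_{ia}Z^{ha}_t}{2N}=\tilde O(N^{-1}).$$
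Fix $\nu'\in(\nu/2,1)$. Since $(e^x-1)^2\sim2\chi(x)$ as $x\to0$, (B.5) gives $c_{aa}(n)\le\nu'\log N$ for all $n\le T$.

Let $a\ne a'$. At each time, the rows $i\in\{a,a'\}$ contribute $\tilde O(N^{-3/2})$ to $c_{aa'}$. In the other rows, replace $e^f-1$ by $f$ and $\lambda^i_t$ by $\bar\lambda^h_t$. This costs $\tilde O(N^{-3/2})$ per time step, and what remains is $\tilde O(N^{-3/2})$ by Lemma 2.1(2). Hence $|c_{aa'}(n)|\le N^{-1/4}$ for all $n\le T$ on $\Omega^N$.

Set all the arrays $f^a$ to zero from the first time $n$ at which one of these bounds on the $c_{aa'}(n)$ fails. The modified arrays are predictable, because $c_{aa'}(n)$ is $\mathcal F_{n-1}$-measurable. They agree with the original arrays on $\Omega^N$.

The modified variables $\mathcal E(f^a)$ have mean $1$, second moments at most $N^{\nu'}$, and mixed moments at most $e^{N^{-1/4}}$. Their average over $V_{h_0}$ therefore tends to $1$ in probability. By (B.5), whp
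$$\sum_{a\in V_{h_0}}N^{\zeta_a/2}\ge N^{1+\nu/4-o(1)}.\tag{B.6}$$

*Step 2: counting uninformative nodes.* Fix $0<\delta<(1-\nu/2)/3$. If $|\zeta_a-\nu|>\delta$, then
$$N^{\zeta_a/2}\le N^{-\delta^2/4}\sum_\pm N^{\zeta_a/2\pm\delta(\zeta_a-\nu)/4}.$$
Proposition 3.1 gives $\mathbb E[N^{r\zeta_a}\mathbf 1_{\Omega^N}]\le N^{\nu r^2+o(1)}$. Use this with $r=\frac12\pm\frac\delta4$. On $\Omega^N$, the expected contribution of these nodes to (B.6) is at most $N^{1+\nu/4-\delta^2/8+o(1)}$, so it is negligible whp.

Every other node contributes at most $N^{(\nu+\delta)/2}$. Hence whp there is a set $D\subset V_{h_0}$ of size $m=\lfloor N^{1-\nu/4-\delta}\rfloor$ on which $\zeta_a\ge\nu-\delta$.

*Step 3: conclusion.* For every set $D$ of size $m$, we have $\mathcal Q(U'_D)\le CTm^2/N^2=o(m\log N)$. By Lemma B.1(2), whp $\mathcal G(U'_D)=o(m\log N)$ for all these sets. The set found in Step 2 thus satisfies
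$$-\mathcal G(U_D)\ge(\nu-\delta-o(1))\,m\log N.$$
By (B.3), $\frac12\mathcal Q(U_D)=(\nu+o(1))m\log N$. Also
$$\log m!-\log\binom Nm=\big(1-\tfrac\nu2-2\delta+o(1)\big)m\log N.$$
Lemma B.2 now gives $\log\mathcal Z\ge(1-\frac\nu2-3\delta-o(1))m\log N\to\infty$ whp.

A posterior draw equals $\pi$ with probability $\mathbb E[1/\mathcal Z]$, which tends to zero because $\mathcal Z\ge1$. By the Cauchy–Schwarz argument of Section B.3, every estimator satisfies $\mathbb P(\hat\pi=\pi)\le(\mathbb E[1/\mathcal Z])^{1/2}\to0$. ∎

### B.5 Proof of Theorem 4.2

We take $T=2n$ and use Lemmas A.2 and A.3 with horizons $n$ and $2n$. All estimates below hold whp.

**Step 1: linearisation.** Let $\epsilon_t$ be the maximum over all pairs of classes of $|\bar u^h_t-u_h|+|\bar X^{h\ell}_t-\mathcal S(\phi^{h\ell})\lambda_\ell|$. For each pair,
$$|\bar X^{h\ell}_t-\mathcal S(\phi^{h\ell})\lambda_\ell|\le L\big(|\phi^{h\ell}|*|\bar u^\ell-u_\ell|\big)_t+C\sum_{k\ge t}\varphi_k.$$
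Sum this over $t\le t_1$. By Assumption 4.1, the vector $e_h=\sum_{t\le t_1}|\bar u^h_t-u_h|$ satisfies $e\le\Lambda e+C\mathbf 1$, uniformly in $t_1$. Hence $\sum_t\epsilon_t<\infty$.

We have $|\psi'(x)-\psi'(u_h)|\le C|x-u_h|$ for almost every $x$. By (2.1) and Lemma A.2(a,b), it follows that
$$\tilde Y^i_t=\frac{M^i_t}{\psi'(u_h)}+d_i+\frac1N\langle W_i,H^h_t\rangle+r^i_t,\qquad r^i_t=\tilde O\big(N^{-1}+\epsilon_tN^{-1/2}\big).\tag{B.7}$$
Average over $t\le n$, and apply Lemma A.1 to the first and third terms. Since $n\le N^2$, this gives $\hat d_i-d_i=\tilde O(n^{-1/2})$.

**Step 2: the groups.** The variables $\sqrt Nd_i$, for $i\in V_h$, are independent. Each is a sum of independent centred terms of size $O(N^{-1/2})$, with a fixed positive total variance. The Berry–Esseen theorem and Chernoff's bound give $|I_k|\asymp N/K$ for all $k$.

They also show that only $O(N^{2/3-\varepsilon/4})$ of these variables lie within $N^{-1/3-\varepsilon/4}$ of each endpoint $k/K$. By Step 1, $\sqrt N|\hat d_i-d_i|=\tilde O(N^{-1/3-\varepsilon/2})$. Therefore $|I_k\triangle\hat I_k|=o(N/K)$.

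Let $J$ and $\hat J$ be the matrices with rows $\sqrt{K/N}\,\mathbf 1_{I_k}$ and $\sqrt{K/N}\,\mathbf 1_{\hat I_k}$. Then $\|\hat J\|_2\le C$, $\|\hat J\|_F\le C\sqrt K$ and $\|\hat J-J\|_F=o(\sqrt K)$.

**Step 3: the signatures are separated.** Condition on $B$, which determines the groups $I_k$. The rows of $\Xi$ remain independent, and the in-neighbours of $i$ in $V_\ell$ form a uniform subset of density $p_{h\ell}+o(1)$.

For distinct $a,a'\in V_\ell$, the variables $W_{ia}-W_{ia'}$ are thus independent over $i$, centred and bounded, with variance at least $c$. The $K$ coordinates of $s_a-s_{a'}$ are independent. By the Berry–Esseen theorem, each exceeds $c$ in absolute value with probability at least $c$. Hoeffding's inequality and a union bound give
$$\min_{a\ne a'}\|s_a-s_{a'}\|_2\ge c\sqrt K.\tag{B.8}$$

**Step 4: the estimation error.** View $H^h$, $F^h$ and $Z^h$ as matrices indexed by the nodes and the times $n<t\le2n$. Then
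$$\|H^h\|_2\le C\sqrt n,\qquad\|F^h\|_F=\tilde O(\sqrt n),\qquad\|Z^h\|_2=\tilde O(\sqrt n).$$
Insert (B.7) into $\hat W$. Apart from the term containing $M^i_t$, there are three contributions.

- The products $\langle W_i,H^h_t\rangle H^{hj}_t$ give $W_{ij}$, up to a matrix of spectral norm $o(\sqrt N)$, by Lemma A.3(a).
- The products $\langle W_i,H^h_t\rangle F^{hj}_t$ give a matrix of Frobenius norm at most $Cn^{-1}\|W\|_2\|H^h\|_2\|F^h\|_F=\tilde O(\sqrt N)$.
- The array $d_i-\hat d_i+r^i_t$ has Frobenius norm $\tilde O(\sqrt N)$. It therefore gives a matrix of Frobenius norm $\tilde O(N^{3/2}n^{-1/2})=o(\sqrt{KN})$.

Together with Step 2, this shows that
$$\hat s_j=s_j+e_j+\eta_j,\qquad\sum_{j\in V_\ell}\|e_j\|_2^2=o(KN),$$
where $\eta_j$ is the contribution of $M^i_t$. For a unit vector $x$ depending only on the graph,
$$\langle x,\eta_j\rangle=\frac N{nv_{h\ell}\psi'(u_h)}\sum_{t=n+1}^{2n}\sum_{i\in V_h}(\hat J^\top x)_iZ^{hj}_tM^i_t.$$
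The coefficients are predictable, since $\hat J$ is $\mathcal F_n$-measurable. Lemma A.1 gives $\langle x,\eta_j\rangle=\tilde O(N/\sqrt n)=o(\sqrt K)$, simultaneously for all $j$ and all $x=(s_a-s_j)/\|s_a-s_j\|_2$ with $a\ne j$.

If series $j$ is assigned to $a\ne j$, then this $x$ satisfies $\langle x,e_j+\eta_j\rangle\ge\frac12\|s_a-s_j\|_2$. By (B.8), this forces $\|e_j\|_2\ge c\sqrt K$, which can happen for only $o(N)$ series. ∎

## References

- Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*.
- Agathe-Nerine, Z. (2022). Multivariate Hawkes processes on inhomogeneous random graphs. *Stochastic Process. Appl.* 152.
- Araya, E. and Tyagi, H. (2025). Matching correlated VAR time series. arXiv:2511.18553.
- Babai, L., Erdős, P. and Selkow, S. (1980). Random graph isomorphism. *SIAM J. Comput.* 9.
- Chevallier, J., Löcherbach, E. and Ost, G. (2024). Inferring the dependence graph density of binary graphical models in high dimension. arXiv:2406.07066.
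- Chevallier, J. and Ost, G. (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.
- Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*.
- Delattre, S. and Fournier, N. (2016). Statistical inference versus mean field limit for Hawkes processes. *Electron. J. Stat.* 10.
- Delattre, S., Fournier, N. and Hoffmann, M. (2016). Hawkes processes on large networks. *Ann. Appl. Probab.* 26.
- Ding, J. and Du, H. (2023). Matching recovery threshold for correlated random graphs. *Ann. Statist.* 51.
- Ding, J., Ma, Z., Wu, Y. and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probab. Theory Related Fields* 179.
- Du, H. (2025). Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077.
- Ganassali, L. (2020). Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295.
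- Han, Y., Rigollet, P. and Stepaniants, G. (2023). Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595.
- Khabou, M., Marks, J., Corneck, J. and Cohen, E. A. K. (2026). Poisson autoregression on a large network with a stochastic block model structure. arXiv:2610.05365.
- Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. Preprint.
- Liu, H., Scaglione, A. and Wai, H.-T. (2024). Blind graph matching using graph signals. *IEEE Trans. Signal Process.* 72.
- Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.
- Rácz, M. Z. and Sridhar, A. (2021). Correlated stochastic block models: exact graph matching with applications to recovering communities. arXiv:2107.06767.
- Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
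- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Z. and Ying, L. (2026). Diffusion-network alignment: an efficient algorithm and explicit probability bounds. arXiv:2606.12879.
- Wu, Y., Xu, J. and Yu, S. H. (2022). Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68.
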